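\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,fullpage}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{asm}{Assumption}
\newtheorem{dfn}{Definition}
\newtheorem{exm}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\CP}{C_{\mathrm{P}}}
\newcommand{\CLS}{C_{\mathrm{LS}}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\d}{\,\mathrm{d}}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\AVar}{AVar}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
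\DeclarePairedDelimiter{\ang}{\langle}{\rangle}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}

\title{The price of efficient score matching:\\ Uniform efficiency forces fast mixing\\ in smooth pairwise interaction models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether score matching can stay within a constant factor of maximum likelihood in a model whose normalizing constant is intractable.
We study densities on $\R^p$ proportional to $h(x)\exp(\ang{b,x}-\ang{x,Ax}/2)$, where the base $h$ is differentiable and satisfies a growth condition, but need not be log-concave or a product.
Suppose that the Hessian of $\log h$ is bounded, and that score matching loses at most a factor $C$ in asymptotic variance for all $b$ and all $A$ in an explicit bounded range.
We prove that the model then satisfies a dimension-free log-Sobolev inequality, and that its normalizing constant can be approximated with $e^{O(C)}\mathrm{poly}(p)$ evaluations of the energy and its gradient, the other scales of the problem being fixed.
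No algorithm based on such evaluations can improve the exponential dependence on $C$.
If the efficiency bound holds for all positive definite $A$, the conclusions extend to every Stein moment estimator whose test functions are a fixed regular matrix weight times gradients of polynomials of bounded degree.
Without a Hessian bound there is a sharp threshold: if score matching for $b$ has worst-case efficiency above $1/9$ over all parameters, a dimension-free Poincar\'e inequality holds, and at $1/9$ it can fail.
\end{abstract}

\section{Introduction}

Consider the non-normalized model
\begin{equation}\label{eq:model}
q_{A,b}(x)=\frac{1}{Z(A,b)}\,h(x)\exp\Big(\ang{b,x}-\frac12\ang{x,Ax}\Big),\qquad x\in\R^p,
\end{equation}
where the base $h\ge0$ is known, $A$ is positive definite, and $b\in\R^p$.
We call it the pairwise interaction model with base $h$.
A constant base gives the normal family, and a product base gives continuous graphical models and soft-spin Boltzmann machines.
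A general base may carry interactions of any order.
Even when $\log h$ has a bounded Hessian, approximating $Z$ can require exponentially many evaluations of $h$.

Score matching \citep{Hyv05} avoids $Z$, and so does the wider class of estimators given by Stein's method of moments (SMoM; \citealp{Ebn25}).
\citet{NY26a} showed that score matching is asymptotically efficient exactly when the Fisher scores and the Wasserstein scores span the same space.
Their efficient examples are the normal family and the family proportional to $x^{2m}e^{-\theta x^2}$.
Both have elementary normalizing constants, so neither needs score matching.
Is this an accident?
In other words, can score matching be nearly as accurate as the maximum likelihood estimator (MLE) throughout a model in which the likelihood cannot be computed?

We show that for the model \eqref{eq:model} with a smooth base it cannot.
Let $h$ satisfy the growth condition of Section~\ref{sec:prelim}, and let $\norm{\nabla^2\log h}\le\beta$ and $A\succeq\alpha I$.
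Suppose that the asymptotic variance of score matching is at most $C$ times that of the MLE at all $(A',b')$ with $A-\frac\alpha2I\preceq A'\preceq A+2\beta I$.
Then, in every dimension, the log-Sobolev constant satisfies
\[
\CLS(q_{A,b})\le\frac1{\alpha+\beta}\Big(1+\frac{4\beta}{\alpha}\Big)^{C/2+6}
\]
(Theorem~\ref{thm:lsi}).
For bounded $C$, the Langevin algorithm therefore samples from the model and approximates $Z$ at polynomial cost (Corollary~\ref{cor:Z}).
An exponent linear in $C$ is necessary for every algorithm that accesses $h$ through pointwise evaluations (Theorem~\ref{thm:lower}).

The main step is a bound on the covariance matrix of the model in terms of $C$ (Theorem~\ref{thm:cov}).
If the covariance is large somewhere, a maximum principle finds a parameter at which one marginal is close to a symmetric two-point law.
At that parameter, the relevant component of the projected Wasserstein score gradient is nearly constant, and a constant field cannot move mass between two separated modes.

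Two further results assume the efficiency bound at all parameters.
Fixed matrix weights and additional polynomial gradient test functions do not escape the obstruction (Theorem~\ref{thm:weights}).
Also, when score matching for $b$ loses less than a factor $9$, a Poincar\'e inequality holds without any Hessian bound (Theorem~\ref{thm:nine}).
The constant $9$ is sharp, and the extremal base $x^2$ comes from the example of \citet{NY26a}.

\subsection{Literature review and contributions}

\citet{FL15} proved that score matching equals the MLE for Gaussian concentration models that form a Jordan algebra.
The criterion of \citet{NY26a} was extended to general Stein operators by \citet{NY26b}.
These results concern exact efficiency.
Weights and additional test functions were introduced to widen the scope of score matching or to reduce its variance \citep{Hyv07,Bar19,YDS19,KW26,NY26a}.

The closest work is \citet{KHR23}.
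They bound the variance of score matching in terms of the Poincar\'e constant, and \citet{QR24} extend this implication to generalized score matching.
In the opposite direction, \citet{KHR23} show that a sparse cut makes score matching inefficient once a smoothed indicator of that cut is added to the sufficient statistics.
This leaves open whether efficiency in a given model, whose statistics are not adapted to any cut, implies isoperimetry.
We prove such a converse with linear and quadratic statistics only.

On the computational side, \citet{Pab23} give polynomial exponential families in which score matching is within polynomial factors of the MLE, while likelihood computations are NP-hard.
Our results determine, for smooth pairwise interaction models, how large the statistical loss must be for such a separation: it is at least of the order of the logarithm of the computational cost.
\citet{Mon15} reduced approximation of the normalizing constant to estimation from sufficient statistics.
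That reduction does not apply to score matching, which uses other features of the data.

We use several known tools.
The passage from covariance bounds to a log-Sobolev inequality is the stochastic localization argument of \citet{Eld13} and \citet{CE22}; see also \citet{BBD24}.
Section~\ref{sec:lines} uses the localization theorem of \citet{KLS95}, and the constant $9$ comes from the classical uncertainty principle for odd functions.
Theorem~\ref{thm:lower} adapts the hidden-mode construction familiar from lower bounds for sampling \citep[e.g.,][]{GLR18}.
Our contribution is to derive covariance bounds and isoperimetry from statistical efficiency.

\subsection{Organization}

Section~\ref{sec:prelim} fixes notation and expresses efficiency through test functions.
Section~\ref{sec:main} gives the covariance bound and its consequences for sampling.
Section~\ref{sec:lines} treats weights and the threshold $1/9$ by restricting the model to lines.
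Section~\ref{sec:concl} concludes.
\ref{app:known} states the results quoted from the literature, and \ref{app:main} and \ref{app:lines} contain the remaining proofs.

\section{Preliminaries}\label{sec:prelim}

We write $\norm{\cdot}$ for the Euclidean and operator norms, $\norm{\cdot}_{\mathrm F}$ for the Frobenius norm, and $\Pol_k$ for the polynomials of degree at most $k$.
Expectations are taken under $q=q_{A,b}$ unless indicated otherwise.
The mean and covariance matrix of $q_{A,b}$ are $m$ and $\Sigma=\Sigma_{A,b}$, and $\bar x\coloneqq x-m$.
The Poincar\'e constant $\CP(q)$ and the log-Sobolev constant $\CLS(q)$ are the smallest constants such that
\[
\Var g\le\CP(q)\E\norm{\nabla g}^2,\qquad \Ent(g^2)\le2\CLS(q)\E\norm{\nabla g}^2
\]
for smooth $g\in L^2(q)$, where $\Ent g\coloneqq\E[g\log g]-\E g\log\E g$.

A function $F$ is \emph{tempered} if $e^{-\eps\norm{x}^2}F(x)$ is bounded for every $\eps>0$.
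A scalar, vector or matrix field is \emph{admissible} if it is $C^1$ and both it and its derivative are tempered.
The following is assumed throughout.

\begin{asm}\label{asm:h}
The base is $h=\psi^2$ for an admissible function $\psi\not\equiv0$.
\end{asm}

The Stein operator is $\A f\coloneqq\nabla\cdot(qf)/q$.
For an admissible vector field $f$ and an admissible function $g$, Assumption~\ref{asm:h} gives $\A f\in L^2(q)$, and integration by parts gives
\begin{equation}\label{eq:stein}
\E[g\,\A f]=-\E\ang{f,\nabla g}.
\end{equation}

Let $\M_k$ be the exponential family through $q_{A,b}$ whose sufficient statistic $t=(t_1,\dots,t_d)$ lists the monomials of degrees $1,\dots,k$.
In $\M_1$ only $b$ is unknown, and in $\M_2$ both $A$ and $b$ are unknown.
The SMoM estimator with admissible test functions $f_1,\dots,f_d$, which may depend on the parameter, solves $\sum_{i=1}^n\A f_j(X_i)=0$ for $j=1,\dots,d$.
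Score matching is the case $f_j=\nabla t_j$.
The asymptotic variance is
\[
\AVar=G^{-1}UG^{-\top},\qquad G_{jl}\coloneqq\E\ang{f_j,\nabla t_l},\quad U_{jl}\coloneqq\E[\A f_j\,\A f_l];
\]
see \citet[Lemmas 1 and 2]{NY26a}.
We take this formula as the definition of $\AVar$.
The matrix $G$ is required to be invertible, which is automatic for score matching.
The Fisher information is $\I\coloneqq\Cov t$.

\begin{dfn}
Let $C\ge1$. An SMoM estimator in $\M_k$ is \emph{$C$-efficient} at $(A,b)$ if $\AVar\preceq C\,\I^{-1}$ there.
\end{dfn}

This means that every linear combination of the parameters is estimated with relative efficiency at least $1/C$.

\begin{lem}\label{lem:test}
For each $s\in\Pol_k$ there is a unique $f_s$ in the span of $f_1,\dots,f_d$ such that
\begin{equation}\label{eq:galerkin}
\E\ang{f_s,\nabla g}=\Cov(s,g),\qquad g\in\Pol_k.
\end{equation}
The estimator is $C$-efficient if and only if $\E(\A f_s)^2\le C\Var s$ for all $s\in\Pol_k$.
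\end{lem}

\begin{proof}
Up to a constant, $s=\ang{\gamma,t}$.
For $f_s=\sum_jc_jf_j$, equation \eqref{eq:galerkin} reads $G^\top c=\I\gamma$.
Hence $\E(\A f_s)^2=c^\top Uc=\gamma^\top\I\,\AVar\,\I\gamma$, while $\Var s=\gamma^\top\I\gamma$.
\end{proof}

\begin{remark}[Wasserstein scores]
The gradient of the Wasserstein score associated with $s$, when it exists, satisfies \eqref{eq:galerkin} for all regular $g$.
For score matching, $f_s$ is thus the $W$-orthogonal projection of that gradient onto $\nabla\Pol_k$, as in the canonical decomposition of \citet{NY26a}.
\end{remark}

\section{Main results}\label{sec:main}

\subsection{A covariance bound from efficiency}

The first theorem involves only a neighborhood of $A$ in the trace norm, and needs no bound on the derivatives of $\log h$.

\begin{thm}[Covariance bound]\label{thm:cov}
Let $k\in\{1,2\}$ and $0<\delta<\lambda_{\min}(A)$.
Suppose that score matching in $\M_k$ is $C$-efficient at $(A-N,b)$ for all $b\in\R^p$ and all $N\succeq0$ with $\tr N<\delta$.
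Then
\[
\Sigma_{A,b}\preceq\frac{C+12}{2\delta}\,I\qquad\text{for all }b\in\R^p.
\]
\end{thm}

The proof rests on the following lemma, which turns a large covariance into a nearly two-point marginal.
It uses only that $h$ is continuous, tempered and not identically zero.

\begin{lem}\label{lem:max}
Let $0<\delta<\lambda_{\min}(A)$ and
\[
S\coloneqq\sup\big\{(\delta-\tr N)\norm{\Sigma_{A-N,b}}\;\big|\;N\succeq0,\ \tr N<\delta,\ b\in\R^p\big\}\in(0,\infty].
\]
There is a sequence of such pairs $(N,b)$, together with unit eigenvectors $v$ of $\Sigma_{A-N,b}$ for the largest eigenvalue $\lambda$, along which $y\coloneqq\ang{v,\bar x}/\sqrt\lambda$ satisfies
\[
\frac{\norm{\E[y^2\bar x]}^2}{\lambda}\to0,\qquad\limsup\E(y^2-1)^2\le\frac2S.
\]
The expectations are under $q_{A-N,b}$.
\end{lem}

\begin{proof}
We first bound the moments.
Put $\eps\coloneqq\lambda_{\min}(A)-\delta$, so that $A-N\succeq\eps I$ whenever $N\succeq0$ and $\tr N\le\delta$.
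Temperedness gives $Z(A-N,b)\E e^{\eps\norm{x}^2/4}\le c\,e^{2\norm{b}^2/\eps}$.
Jensen's inequality gives $Z(A-N,b)\ge Z(A,b)\ge Z(A,0)e^{-c\norm{b}}$.
Applying Jensen's inequality once more, we find $M$, independent of $N$ and $b$, with
\begin{equation}\label{eq:moment}
\E\norm{x}^2\le M^2(1+\norm{b})^2.
\end{equation}

For $R>0$, consider the continuous function
\[
F_R(N,b,v)\coloneqq(\delta-\tr N)\,\ang{v,\Sigma_{A-N,b}\,v}\,\big(1+\norm{b}^2/R^2\big)^{-2}
\]
on $\{N\succeq0,\ \tr N\le\delta,\ b\in\R^p,\ \norm{v}=1\}$.
By \eqref{eq:moment}, it tends to zero as $\norm b\to\infty$.
It therefore attains its maximum $S_R>0$, and $S_R\uparrow S$ as $R\to\infty$.
At a maximizer, $\tr N<\delta$, the vector $v$ is a top eigenvector, and $(\delta-\tr N)\lambda\ge S_R$.
Write $\tau\coloneqq\E[y^2\bar x]$ and $D\coloneqq\E(y^2-1)^2$.

If $sg$ is added to the log-density, the derivative of $\log\Var\ang{v,x}$ at $s=0$ is $\Cov(y^2,g)$.
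Stationarity in $b$ thus gives
\begin{equation}\label{eq:tau}
\tau=\frac{4b}{R^2+\norm{b}^2}.
\end{equation}
Hence $\norm\tau\le2/R$, and $\norm\tau^2/\lambda\le4\delta/(R^2S_R)\to0$.

Next replace $N$ by $N+svv^\top$ with $s\ge0$.
This corresponds to $g=\ang{v,x}^2/2=(\sqrt\lambda\,y+\ang{v,m})^2/2$.
Since $F_R$ cannot increase,
\[
\frac{\lambda D}{2}+\ang{v,m}\ang{v,\tau}\le\frac1{\delta-\tr N},
\qquad\text{and so}\qquad
D\le\frac{2}{S_R}\big(1+\delta\norm m\norm\tau\big).
\]
By \eqref{eq:moment} and \eqref{eq:tau}, we have $\norm m\norm\tau\le2M/R+4M\min\{1,\norm b^2/R^2\}$.
If $S=\infty$, this shows $D\to0$.
If $S<\infty$, then $(1+\norm b^2/R^2)^2\le S/S_R\to1$, so that $\norm m\norm\tau\to0$ and $\limsup D\le2/S$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cov}]
Take a term of the sequence in Lemma~\ref{lem:max}, with $\tau$ and $D$ as above.
Let $f=f_y$ be given by Lemma~\ref{lem:test}, so that $\E(\A f)^2\le C$.
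Write $f=B\bar x+c$ with $B$ symmetric, where $B=0$ if $k=1$.

We first show that $\ang{f,\nabla y}$ is nearly constant.
Linear functions $g$ in \eqref{eq:galerkin} give $c=\sqrt\lambda\,v$, and hence
\[
\ang{f,\nabla y}=1+\xi,\qquad\xi\coloneqq\ang{Bv,\bar x}/\sqrt\lambda.
\]
If $k=2$, quadratic functions $g$ give $B\Sigma+\Sigma B=\E[y\,\bar x\bar x^\top]$.
Applying this matrix identity to $v$ yields $(\lambda I+\Sigma)Bv=\sqrt\lambda\,\tau$, so $\E\xi^2=\ang{\tau,\Sigma(\lambda I+\Sigma)^{-2}\tau}$.
For both values of $k$,
\[
\E\xi^2\le\frac{\norm\tau^2}{4\lambda}\to0.
\]

We next apply \eqref{eq:stein} to $\zeta(y)\coloneqq y(y^2-1)/(y^2+1)$.
With $u\coloneqq y^2-1\ge-1$, we have $|\zeta|\le|u|/2$ and
\[
\zeta'=1+\frac{2u}{(2+u)^2}=1+\frac u2-\frac{4+u}{2(2+u)^2}\,u^2\ge1+\frac u2-\frac32u^2,\qquad|\zeta'|\le2.
\]
Since $\E u=0$ and $\E u^2=D$, it follows that
\[
1-\frac32D-2\sqrt{\E\xi^2}\le\E[(1+\xi)\zeta'(y)]=-\E[\zeta(y)\A f]\le\frac12\sqrt{CD}\le\frac12+\frac{CD}8.
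\]
Thus $\liminf D\ge4/(C+12)$.
Lemma~\ref{lem:max} gives $S\le(C+12)/2$, and the theorem follows on taking $N=0$.
\end{proof}

\begin{exm}[Generalized gamma-type distribution]
The parameter $b$ must be allowed to vary.
For $p=1$ and $h(x)=x^{2m}$, score matching for $A$ is fully efficient when $b=0$ is known \citep{NY26a}.
Yet $A\Sigma_{A,0}=2m+1$ is unbounded in $m$.
By Theorem~\ref{thm:cov}, the worst-case efficiency in $\M_2$ is $O(1/m)$.
\end{exm}

\subsection{Fast mixing and the normalizing constant}\label{sec:mixing}

We call the base \emph{$\beta$-smooth} if $h=e^{-V}$ with $V\in C^2$ and $\norm{\nabla^2V}\le\beta$.
The energy is then $H(x)\coloneqq V(x)+\ang{x,Ax}/2-\ang{b,x}$.
The proofs for this subsection are in \ref{app:main}.

\begin{thm}[Efficiency and mixing]\label{thm:lsi}
Let the base be $\beta$-smooth, $k\in\{1,2\}$, and $A\succeq\alpha I$ with $\alpha>0$.
\begin{enumerate}
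\item Suppose that score matching in $\M_k$ is $C$-efficient at all $(A',b')$ with $A-\frac\alpha2I\preceq A'\preceq A+2\beta I$. Then, for all $b\in\R^p$ and $s\ge0$,
\[
\CLS(q_{A+sI,b})\le\frac1{\alpha+\beta}\Big(1+\frac{4\beta}\alpha\Big)^{C/2+6}.
\]
\item Conversely, score matching in $\M_k$ is $2(\beta+\norm A)\CP(q_{A,b})$-efficient at $(A,b)$.
\end{enumerate}
\end{thm}

The second part is a dimension-free form, for this model, of the implication in \citet{KHR23}.
Together, the two parts characterize uniform efficiency.
Fix $\beta$ and any class of $\beta$-smooth bases, of arbitrary dimensions.
The efficiency of score matching is bounded below over the class on each set $\{\alpha I\preceq A\preceq\alpha^{-1}I,\ b\in\R^p\}$ if and only if the log-Sobolev constant is bounded above over the class on each such set.

Rescaling $x$ does not affect efficiency, so we now take $\alpha=1$.

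\begin{cor}[The likelihood is computable]\label{cor:Z}
Assume the hypotheses of Theorem~\ref{thm:lsi}(1) with $\alpha=1$, and let $\eps\in(0,1)$.
Given $\beta$ and $C$, a randomized algorithm can sample from $q_{A,b}$ within total variation distance $\eps$, and can compute $\log Z(A,b)$ within $\eps$ with probability at least $2/3$.
The number of evaluations of $H$ and $\nabla H$, and of arithmetic operations, is
\[
(1+4\beta)^{O(C)}\cdot\mathrm{poly}\big(p,\ \norm A,\ \norm{\nabla H(0)},\ 1/\eps\big),
\]
with absolute implied constants.
\end{cor}

The dependence on $C$ is optimal up to the constant in the exponent.

\begin{thm}[Lower bound]\label{thm:lower}
There are absolute constants $\beta_0$ and $c_0$ with the following property.
For every $p$ there is a finite class of $\beta_0$-smooth bases on $\R^p$ with $\nabla V(0)=0$ such that:
\begin{enumerate}
\item for each base, score matching in $\M_1$ and in $\M_2$ is $c_0p$-efficient at all $(A,b)$ with $\frac12I\preceq A\preceq(1+2\beta_0)I$;
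\item any randomized algorithm that approximates $Z(I,0)$ within a factor $2$ with probability at least $2/3$ for every base in the class, from pointwise evaluations of $V$ and its derivatives, needs at least $2^{p/4}/3$ evaluations.
\end{enumerate}
\end{thm}

\section{Connections between SMoM and one-dimensional sections}\label{sec:lines}

When $A$ ranges over all positive definite matrices, $q_{A,b}$ can concentrate near any line.
Efficiency then constrains the restriction of $h$ to each line, and this gives two further results.
The proofs are in \ref{app:lines}.

The first covers score matching with a fixed matrix weight, in polynomial families of any degree.
It also covers optimal combinations of additional polynomial gradient test functions, of the kind used by \citet{KW26} and \citet{NY26a} to reduce variance.

\begin{thm}[Weights and polynomial test functions]\label{thm:weights}
For every integer $r\ge1$ there is a constant $c_r$, depending only on $r$, with the following property.
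Let $h>0$, and let $w$ be an admissible field of positive definite matrices that does not depend on the parameter.
Suppose that at every $(A,b)$ with $A\succ0$, some SMoM estimator in one of the models $\M_k$, with test functions in $\{w\nabla\Phi\mid\Phi\in\Pol_r\}$, is $C$-efficient.
Then
\[
\Sigma_{A,b}\preceq c_rC\,A^{-1}\qquad\text{for all }(A,b).
\]
If in addition the base is $\beta$-smooth and $A\succeq\alpha I$, then $\CLS(q_{A,b})\le(\alpha+\beta)^{-1}(1+2\beta/\alpha)^{c_rC}$.
For $\alpha=1$, the conclusion of Corollary~\ref{cor:Z} then holds with $c_rC$ in place of $C$.
\end{thm}

\begin{exm}[Strongly log-concave bases]
Let $\alpha_0I\preceq\nabla^2V\preceq\beta I$ with $\alpha_0>0$.
In $\M_1$, score matching has $\AVar=\E\nabla^2H\preceq A+\beta I$, while $\I=\Sigma\preceq(A+\alpha_0I)^{-1}$.
The hypothesis of Theorem~\ref{thm:weights} holds with $w=I$, $r=1$ and $C=\beta/\alpha_0$.
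\end{exm}

The weight in Theorem~\ref{thm:weights} may be very large between two modes, so it can carry mass across a region of low density.
To do so efficiently, however, the flux $qf$ must be nearly constant in that region.
The next lemma shows that finitely many test functions cannot achieve this at all parameters.

\begin{lem}\label{lem:dictionary}
For every $r\ge1$ there is a constant $c_r'$ with the following property.
Let $p=1$, and let $h>0$ be continuous and tempered, not necessarily differentiable.
Let $\U$ be a space of continuous functions of dimension at most $r$.
Suppose that for every $a>0$ and $b\in\R$ there is $u\in\U\cap L^1(q_{a,b})$ such that
\begin{equation}\label{eq:dual}
\E u=1,\qquad(\E[ug'])^2\le\frac{C}{\Sigma_{a,b}}\E g^2\quad\text{for all $g\in C^1$ with bounded derivative.}
\end{equation}
Then $\Sigma_{a,b}\le c_r'C/a$ for all $a>0$ and $b\in\R$.
\end{lem}

The same lemma shows that, for tails lighter than every Gaussian, no finite set of test functions gives a uniform guarantee.

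\begin{cor}[Light tails]\label{cor:light}
Let $h>0$, and suppose that $he^{s\norm x^2}$ satisfies Assumption~\ref{asm:h} for every $s$, as for $h=e^{-\norm x^4}$.
Then \eqref{eq:model} is defined for every symmetric $A$.
Consider an SMoM estimator in $\M_k$ whose test functions are parameter-dependent linear combinations of finitely many fixed admissible vector fields.
There is no $C<\infty$ for which it is $C$-efficient at all such $(A,b)$.
\end{cor}

The bound in Theorem~\ref{thm:lsi} deteriorates as $\beta\to\infty$.
For the parameter $b$, we can say exactly how much efficiency removes this dependence.

\begin{thm}[The threshold $1/9$]\label{thm:nine}
Let $h$ satisfy only Assumption~\ref{asm:h}.
\begin{enumerate}
\item Suppose that score matching in $\M_1$ is $C$-efficient at every $(A,b)$ with $A\succ0$, where $C<9$. Put $\eta\coloneqq1-\sqrt{(\sqrt C-1)/2}>0$. Then, for all $(A,b)$,
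\[
\CP(q_{A,b})\le\frac{12}{\eta^2\,\lambda_{\min}(A)}.
\]
\item For $p=1$ and $h(x)=x^2$, score matching in $\M_1$ is $9$-efficient at every $(A,b)$, and $\CP(q_{A,b})=\infty$ at every $(A,b)$.
\end{enumerate}
\end{thm}

\section{Conclusion}\label{sec:concl}

In pairwise interaction models with a smooth base, uniform efficiency of score matching is equivalent to a uniform log-Sobolev inequality (Theorem~\ref{thm:lsi}).
With the other scales fixed, a loss of a factor $C$ against the MLE is compatible with a normalizing constant of cost $e^{\Theta(C)}\mathrm{poly}(p)$, and with no larger cost (Corollary~\ref{cor:Z} and Theorem~\ref{thm:lower}).
When efficiency is required at all parameters, fixed weights and polynomial gradient test functions face the same obstruction (Theorem~\ref{thm:weights}).

Two limitations should be noted.
Our hypotheses are uniform in $b$, so the results do not exclude good efficiency at a particular parameter of an intractable model.
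Also, the proofs use the linear structure of $\R^p$, and do not cover manifolds or bases with a jump at the boundary of their support.

\begin{thebibliography}{99}\small
\bibitem[Bakry et~al.(2014)]{BGL14} Bakry, D., Gentil, I. and Ledoux, M. (2014). \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer.
\bibitem[Barp et~al.(2019)]{Bar19} Barp, A., Briol, F.-X., Duncan, A., Girolami, M. and Mackey, L. (2019). Minimum Stein discrepancy estimators. \emph{NeurIPS}.
\bibitem[Bauerschmidt et~al.(2024)]{BBD24} Bauerschmidt, R., Bodineau, T. and Dagallier, B. (2024). Stochastic dynamics and the Polchinski equation: an introduction. \emph{Probab. Surv.} 21, 200--290.
\bibitem[Chen and Eldan(2022)]{CE22} Chen, Y. and Eldan, R. (2022). Localization schemes: a framework for proving mixing bounds for Markov chains. \emph{FOCS}.
\bibitem[Ebner et~al.(2025)]{Ebn25} Ebner, B., Fischer, A., Gaunt, R. E., Picker, B. and Swan, Y. (2025). Stein's method of moments. \emph{Scand. J. Statist.}
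\bibitem[Eldan(2013)]{Eld13} Eldan, R. (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. \emph{Geom. Funct. Anal.} 23, 532--569.
\bibitem[Forbes and Lauritzen(2015)]{FL15} Forbes, P. G. M. and Lauritzen, S. (2015). Linear estimating equations for exponential families with application to Gaussian linear concentration models. \emph{Linear Algebra Appl.} 473, 261--283.
\bibitem[Ge et~al.(2018)]{GLR18} Ge, R., Lee, H. and Risteski, A. (2018). Beyond log-concavity: provable guarantees for sampling multi-modal distributions using simulated tempering Langevin Monte Carlo. \emph{NeurIPS}.
\bibitem[Hyv\"arinen(2005)]{Hyv05} Hyv\"arinen, A. (2005). Estimation of non-normalized statistical models by score matching. \emph{J. Mach. Learn. Res.} 6, 695--709.
\bibitem[Hyv\"arinen(2007)]{Hyv07} Hyv\"arinen, A. (2007). Some extensions of score matching. \emph{Comput. Statist. Data Anal.} 51, 2499--2512.
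\bibitem[Kannan et~al.(1995)]{KLS95} Kannan, R., Lov\'asz, L. and Simonovits, M. (1995). Isoperimetric problems for convex bodies and a localization lemma. \emph{Discrete Comput. Geom.} 13, 541--559.
\bibitem[Koehler et~al.(2023)]{KHR23} Koehler, F., Heckett, A. and Risteski, A. (2023). Statistical efficiency of score matching: the view from isoperimetry. \emph{ICLR}.
\bibitem[Kume and Walker(2026)]{KW26} Kume, A. and Walker, S. G. (2026). On Stein's method of moments and generalized score matching. arXiv:2602.06482.
\bibitem[Montanari(2015)]{Mon15} Montanari, A. (2015). Computational implications of reducing data to sufficient statistics. \emph{Electron. J. Stat.} 9, 2370--2390.
\bibitem[Nagai and Yano(2026a)]{NY26a} Nagai, M. and Yano, K. (2026a). The geometry of Stein's method of moments: a canonical decomposition via score matching. arXiv:2603.12843.
\bibitem[Nagai and Yano(2026b)]{NY26b} Nagai, M. and Yano, K. (2026b). A unified approach for estimation of unnormalized models via Stein operators. arXiv:2610.29510.
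\bibitem[Pabbaraju et~al.(2023)]{Pab23} Pabbaraju, C., Rohatgi, D., Sevekari, A., Lee, H., Moitra, A. and Risteski, A. (2023). Provable benefits of score matching. \emph{NeurIPS}.
\bibitem[Qin and Risteski(2024)]{QR24} Qin, Y. and Risteski, A. (2024). Fit like you sample: sample-efficient generalized score matching from fast mixing diffusions. \emph{COLT}.
\bibitem[Vempala and Wibisono(2019)]{VW19} Vempala, S. and Wibisono, A. (2019). Rapid convergence of the unadjusted Langevin algorithm: isoperimetry suffices. \emph{NeurIPS}.
\bibitem[Yu et~al.(2019)]{YDS19} Yu, S., Drton, M. and Shojaie, A. (2019). Generalized score matching for non-negative data. \emph{J. Mach. Learn. Res.} 20(76), 1--70.
\end{thebibliography}

\appendix
\renewcommand{\thesection}{Appendix \Alph{section}}

\section{Results quoted from the literature}\label{app:known}

\begin{enumerate}
\item[K1.] \citep{BGL14} We have $\CP\le\CLS$. If $qe^{a\norm x^2/2}$ is log-concave for some $a>0$, then $\CLS(q)\le1/a$. For every probability measure $\nu$, the Wasserstein distance satisfies $W_2(\nu,q)^2\le2\CLS(q)\KL(\nu\,\|\,q)$.
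\item[K2.] \citep{VW19} Let $q\propto e^{-H}$ with $\norm{\nabla^2H}\le L$ and $\CLS(q)\le P$. The law $\nu_n$ of the unadjusted Langevin algorithm after $n$ steps of size $\eta\le1/(4PL^2)$ satisfies
\[
\KL(\nu_n\,\|\,q)\le e^{-n\eta/P}\KL(\nu_0\,\|\,q)+8\eta pL^2P.
\]
\item[K3.] \citep[Theorem 2.7]{KLS95} An \emph{exponential needle} is a measure $e^{\gamma y}\d y$ on a line segment, where $y$ is arc length and $\gamma\in\R$. Let $F_1,\dots,F_4\ge0$ be continuous on $\R^p$. If $\int F_1\int F_2\le\int F_3\int F_4$ for every exponential needle, then the same inequality holds for every measure with a compactly supported log-concave density.
\end{enumerate}

\section{Proofs in Section~\ref{sec:mixing}}\label{app:main}

The following lemma is the argument of \citet{CE22}, which we include to fix the constants.

\begin{lem}\label{lem:CE}
Let the base be $\beta$-smooth and $A\succeq\alpha I$.
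Suppose that $\Sigma_{A+tI,b}\preceq\Lambda_tI$ for all $b$ and all $t\in[0,2\beta]$, where $\Lambda_t$ is continuous.
Then $\CLS(q_{A+sI,b})\le(\alpha+\beta)^{-1}\exp\big(\int_0^{2\beta}\Lambda_t\d t\big)$ for all $b$ and $s\ge0$.
\end{lem}

\begin{proof}
For $s\ge2\beta$, this follows from K1.
We treat $s=0$; for $0<s<2\beta$, run the same argument from $q_{A+sI,b}$ for time $2\beta-s$.

Let $X\sim q=q_{A,b}$ and $Y_t\coloneqq tX+B_t$, where $B$ is an independent Brownian motion.
The conditional law of $X$ given $(Y_u)_{u\le t}$ is $\mu_t\coloneqq q_{A+tI,\,b+Y_t}$.
Let $g>0$ be smooth and bounded away from zero and infinity.
The martingale $M_t\coloneqq\int g\d\mu_t$ has quadratic variation $\norm{\Cov_{\mu_t}(g,x)}^2\d t$.
Hence $e(t)\coloneqq\E\Ent_{\mu_t}g=\int g\log g\d q-\E[M_t\log M_t]$ satisfies
\[
e'(t)=-\tfrac12\E\big[\norm{\Cov_{\mu_t}(g,x)}^2/M_t\big].
\]
Every linear tilt of $\mu_t$ has covariance at most $\Lambda_tI$.
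The centered log-Laplace transform of $\mu_t$ at $u$ is therefore at most $\Lambda_t\norm u^2/2$.
The variational formula for entropy now gives $\norm{\Cov_{\mu_t}(g,x)}^2/M_t\le2\Lambda_t\Ent_{\mu_t}g$, so $e'\ge-\Lambda_te$.
Applying K1 to $\mu_{2\beta}$ and averaging, we get $e(2\beta)\le2(\alpha+\beta)^{-1}\int\norm{\nabla\sqrt g}^2\d q$.
Gr\"onwall's inequality and truncation of $g$ finish the proof.
\end{proof}

\begin{lem}\label{lem:bochner}
Let the base be $\beta$-smooth and $L\coloneqq\beta+\norm A$.
Suppose that $\Var\Phi\le P\E\norm{\nabla\Phi}^2$ for all $\Phi\in\Pol_2$.
Then score matching in $\M_1$ and in $\M_2$ is $2LP$-efficient at $(A,b)$.
\end{lem}

\begin{proof}
Write $f_s=\nabla\Phi=B\bar x+c$.
Taking $g=\Phi$ in \eqref{eq:galerkin} gives $\E\norm{f_s}^2\le P\Var s$.
The Cram\'er--Rao inequality for location gives $\Sigma\succeq(\E\nabla^2H)^{-1}\succeq I/L$, so $\norm B_{\mathrm F}^2\le L\E\norm{f_s}^2$.
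Integrating by parts twice, we obtain
\[
\E(\A f_s)^2=\norm B_{\mathrm F}^2+\E\ang{f_s,\nabla^2H\,f_s}\le2L\E\norm{f_s}^2\le2LP\Var s.
\]
Lemma~\ref{lem:test} gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lsi}]
For $t\in[0,2\beta]$, apply Theorem~\ref{thm:cov} to $A+tI$ with $\delta=t+\alpha/2$.
The matrices $A+tI-N$ lie between $A-\frac\alpha2I$ and $A+2\beta I$.
We may therefore use Lemma~\ref{lem:CE} with $\Lambda_t=(C+12)/(2t+\alpha)$, which gives the first part.
The second part follows from Lemma~\ref{lem:bochner}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:Z}]
Put $P\coloneqq(1+4\beta)^{C/2+6}$, $L\coloneqq\beta+\norm A$ and $\gamma\coloneqq\norm{\nabla H(0)}$.
Write $q_t\coloneqq q_{A+tI,b}$ and $Z_t\coloneqq Z(A+tI,b)$, so that $\CLS(q_t)\le P$ for all $t\ge0$.
For $\nu_0\coloneqq N(0,I)$, the log-Sobolev inequality gives
\[
\KL(\nu_0\,\|\,q_t)\le P\big(\gamma^2+(L+t+1)^2p\big).
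\]
By K2 and Pinsker's inequality, $q_t$ can be sampled within total variation $\eps'$ at a cost polynomial in $P,L,t,p,\gamma$ and $1/\eps'$.
By K1, $\E_{q_0}\norm x^2\le R\coloneqq2p+4P^2(\gamma^2+(L+1)^2p)$.
The same bound holds under every $q_t$, because the derivative of $\E_{q_t}\norm x^2$ is $-\Var_{q_t}(\norm x^2)/2$.

Let $T\coloneqq2(pL+\gamma^2)/\eps$.
Since $|H(x)-H(0)-\ang{\nabla H(0),x}|\le L\norm x^2/2$, comparison with Gaussian integrals gives
\[
\Big|\log Z_T+H(0)-\frac p2\log\frac{2\pi}T\Big|\le\frac{pL+\gamma^2}T=\frac\eps2.
\]
Divide $[0,T]$ into $n\coloneqq\lceil TR\rceil$ intervals of length $s\le1/R$.
Each ratio $Z_{t+s}/Z_t=\E_{q_t}e^{-s\norm x^2/2}$ is the mean of a variable in $[0,1]$, and is at least $e^{-1/2}$.
By Hoeffding's inequality, $\mathrm{poly}(n/\eps)$ approximate samples estimate all $n$ log-ratios within $\eps/(2n)$ with probability at least $2/3$.
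Summing them gives $\log Z_0$ within $\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix a smooth $\chi\colon\R\to[0,1]$ that equals $1$ on $(-\infty,2]$ and $0$ on $[4,\infty)$.
By the Gilbert--Varshamov bound, there are at least $2^{p/4}$ points $z\in\{\pm5\}^p$ with pairwise Hamming distances at least $p/5$.
The closed balls of radius $2\sqrt p$ around them are disjoint and avoid the origin.
The class consists of $V=0$ and the potentials
\[
V_z(x)\coloneqq-15p\,\chi(\norm{x-z}^2/p).
\]
They satisfy $\norm{\nabla^2V}\le\beta_0$ and $\norm{\nabla V}\le\ell\coloneqq c_1\sqrt p$, where $\beta_0$ and $c_1$ are absolute.

We first bound the efficiency.
Since $\E\nabla H=0$, we have $A\bar x=\nabla H-\xi$ with $\xi\coloneqq\nabla V-\E\nabla V$ and $\norm\xi\le2\ell$.
Up to a constant, any $\Phi\in\Pol_2$ is $\ang{\bar x,u}$ with $u=B\bar x/2+c$ and $B$ symmetric.
Note that $\E\norm u^2\le\mathcal E\coloneqq\E\norm{\nabla\Phi}^2$ and that $A^{-1}u$ has constant divergence.
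Using $\norm{A^{-1}}\le2$ and integrating by parts, we get
\[
\Var\Phi=\E\big[(\Phi-\E\Phi)\ang{A^{-1}u,\nabla H-\xi}\big]\le2\mathcal E+4\ell\sqrt{\mathcal E\Var\Phi}.
\]
Thus $\Var\Phi\le(4+16\ell^2)\mathcal E$, and Lemma~\ref{lem:bochner} gives the first claim.

We next bound the number of evaluations.
For $X\sim N(0,I)$, replacing $V=0$ by $V_z$ multiplies $Z(I,0)$ by
\[
\E e^{-V_z(X)}\ge e^{15p}\Pr(\norm{X-z}^2\le2p)\ge e^{15p}e^{-25p/2}\Pr(\norm X^2\le2p)\ge\tfrac12e^{5/2}>4.
\]
No output is therefore correct for both potentials.
Run an algorithm with at most $n$ evaluations on $V=0$.
For some $z$, it queries the ball around $z$ with probability at most $n2^{-p/4}$.
Outside this event, the same random bits give the same output on $V_z$.
Both outputs are correct with probability at least $1/3$, so $n2^{-p/4}\ge1/3$.
\end{proof}

\section{Proofs in Section~\ref{sec:lines}}\label{app:lines}

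\begin{proof}[Proof of Lemma~\ref{lem:dictionary}]
Fix $(a,b)$.
Condition \eqref{eq:dual} is invariant under affine changes of variable, so we use the coordinate $y$ with mean $0$ and variance $1$.
Let $\rho$ be its density and $D\coloneqq\E(y^2-1)^2$.
It suffices to show $D\ge2/(c_r'C)$ for all $(a,b)$.
Indeed, Lemma~\ref{lem:max} then gives $\delta\Sigma_{a,b}\le c_r'C$ for every $\delta<a$.
We may assume $D\le1/16$.

For $j=0,\dots,r$, the density $\rho_j\propto e^{-jy^2}\rho$ belongs to the model.
Let $\lambda_j$ be its variance and $u_j$ its function from \eqref{eq:dual}.
Jensen's inequality gives $\rho_j\le e^r\rho$, so $\E_{\rho_j}(y^2-1)^2\le e^rD$.
Under $\rho$ we have $|\E\sgn y|\le\sqrt D\le1/4$ and $\Pr(|y^2-1|>3/4)\le1/9$.
Hence each of the intervals $\pm[1/2,\sqrt2]$ has $\rho$-mass at least $3/8-1/9>1/4$, and $\rho_j$-mass at least $e^{-2r}/4$.
It follows that $\lambda_j\ge e^{-4r}/16$.

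For $|s|\le1/2$ we have $|y-\sgn(y-s)|\le2|y^2-1|$.
Apply \eqref{eq:dual} under $\rho_j$ to mollifications of $g(y)=y-\sgn(y-s)$.
In the limit,
\[
|1-2u_j(s)\rho_j(s)|\le2\sqrt{Ce^rD/\lambda_j}\le8e^{5r/2}\sqrt{CD}\eqqcolon\omega.
\]
On $[-1/2,1/2]$, the function $u_j\rho$ is therefore a nonzero multiple of $e^{js^2}(1+\omega_j(s))$, where $|\omega_j|\le\omega$.
The $r+1$ functions $u_j\rho$ are linearly dependent, since $\dim\U\le r$.
On the other hand, fix distinct points $s_0,\dots,s_r\in[0,1/2]$.
The Vandermonde determinant $\det(e^{js_i^2})$ is nonzero, and stays nonzero under relative perturbations of the entries smaller than some $\omega_r^*>0$.
Thus $\omega\ge\omega_r^*$, which is the required bound on $D$.
\end{proof}

In the remaining proofs, we use Lemma~\ref{lem:test} in the following form.
If an estimator is $C$-efficient and $e$ is a unit vector, then a linear combination $f$ of its test functions satisfies
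\begin{equation}\label{eq:unit}
\E\ang{f,e}=1,\qquad\E(\A f)^2\le C/\Var\ang{e,x}.
\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:light}]
Suppose that the estimator is $C$-efficient everywhere, and let $r$ be the number of fixed vector fields.
Write $x=(y,x')$ and $h_1(y)\coloneqq\int h(y,x')\d x'$.
For $f$ in the span of the fields, put
\[
u_f(y)\coloneqq h_1(y)^{-1}\int\ang{f(y,x'),e_1}\,h(y,x')\d x'.
\]
Fix $s>0$, and consider the densities proportional to $h(x)e^{by+(s-a)y^2/2}$.
Under each of them, $u_f(y)=\E[\ang{f,e_1}\mid y]$.
By \eqref{eq:stein} and \eqref{eq:unit}, the base $h_1(y)e^{sy^2/2}$ satisfies \eqref{eq:dual} with $\U=\{u_f\}$.
Lemma~\ref{lem:dictionary} at $(a,b)=(s,0)$ shows that the density proportional to $h_1$ has variance at most $c_r'C/s$.
This is impossible for large $s$.
\end{proof}

The next two lemmas pass from $\R^p$ to lines and back.

\begin{lem}\label{lem:line}
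Let $h_\ell$ be the restriction of $h$ to a line $\ell$, parametrized by arc length.
\begin{enumerate}
\item Under the hypotheses of Theorem~\ref{thm:weights}, $h_\ell$ satisfies the hypotheses of Lemma~\ref{lem:dictionary}.
\item If score matching in $\M_1$ is $C$-efficient at every $(A,b)$ and $h_\ell\not\equiv0$, then $h_\ell$ satisfies \eqref{eq:dual} with $u=1$ for all $a>0$ and $b\in\R$.
\end{enumerate}
\end{lem}

\begin{proof}
After a rigid motion, $x=(y,x')$ and $\ell=\{x'=0\}$.
Fix $a>0$ and $b\in\R$.
For $\eps\in(0,1]$, consider the member of the model proportional to
\[
h(y,x')\exp\big(by-ay^2/2-\norm{x'}^2/(2\eps^2)\big).
\]
Put $z\coloneqq x'/\eps$.
The density $\pi_\eps$ of $(y,z)$ converges to $\rho(y)\varphi(z)$, where $\rho\propto h_\ell(y)e^{by-ay^2/2}$ and $\varphi$ is standard normal.
By temperedness, the $\pi_\eps$ are dominated by a fixed Gaussian function, which justifies the limits below.
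In particular, $\Var_{\pi_\eps}y\to\Var_\rho y>0$.

Let $f_\eps$ satisfy \eqref{eq:unit} for $e=e_1$.
For $g=g(y)$ with bounded derivative, \eqref{eq:stein} gives
\begin{equation}\label{eq:eps}
\big(\E_{\pi_\eps}[f_{\eps,1}\,g']\big)^2\le\frac{C}{\Var_{\pi_\eps}y}\E_{\pi_\eps}g^2.
\end{equation}
In the second case $f_{\eps,1}=1$, and it suffices to let $\eps\to0$.

In the first case $f_\eps=w\nabla_x\Phi_\eps$.
Regard $\Phi_\eps$ as a polynomial in $(y,z)$ without constant term, so that $\nabla_x\Phi_\eps=(\partial_y\Phi_\eps,\eps^{-1}\nabla_z\Phi_\eps)$.
Let $n_\eps$ be the Euclidean norm of the coefficients of this vector of polynomials in $(y,z)$.
On the unit ball, $\pi_\eps(y,z)w(y,\eps z)$ is uniformly positive definite.
Hence, with positive constants independent of $\eps$,
\[
c\,n_\eps^2\le\E\ang{f_\eps,\nabla_x\Phi_\eps}=-\E[\Phi_\eps\A f_\eps]\le c'n_\eps.
\]
So $n_\eps$ is bounded, and along a subsequence $\nabla_x\Phi_\eps$ converges to a vector of polynomials $(P,Q)$ of degree at most $r-1$.
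Since $\nabla_z\Phi_\eps\to0$, the first component $P$ depends only on $y$.
Define
\[
F(y)\coloneqq w(y,0)\Big(P(y),\ \int Q(y,z)\varphi(z)\d z\Big)^\top.
\]
For $j\ge2$, let $z_j=x_j/\eps$.
Apply \eqref{eq:stein} to $g=\eps\chi(y)z_j$ with $\chi\in C_c^\infty(\R)$, and let $\eps\to0$.
As $\E(\A f_\eps)^2$ is bounded, this gives $\E_\rho[F_j\chi]=0$.
Thus $F=ue_1$ for a scalar function $u$, and
\[
u(y)=\frac{P(y)}{(w(y,0)^{-1})_{11}}.
\]
Such functions form a space of dimension $r$ that does not depend on $(a,b)$.
Passing to the limit in $\E f_{\eps,1}=1$ and in \eqref{eq:eps} gives \eqref{eq:dual}.
\end{proof}

A \emph{section} of $q$ is a probability measure obtained by multiplying an exponential needle by $q$ and normalizing.

\begin{lem}\label{lem:loc}
Let $g\in L^2(q)$ and $\phi\in L^1(q)$ be continuous, with $\phi\ge0$.
If $\Var_\nu g\le\E_\nu\phi$ for every section $\nu$ of $q$, then $\Var g\le4\E\phi$.
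\end{lem}

\begin{proof}
Choose $s$ with $\E(g-s)_+^2=\E(g-s)_-^2\eqqcolon\kappa$.
For a section $\nu$, one of the two numbers $\E_\nu(g-s)_\pm^2$ is at most $\Var_\nu g$.
Hence
\[
\E_\nu(g-s)_+^2\;\E_\nu(g-s)_-^2\le\E_\nu\phi\;\E_\nu(g-s)^2.
\]
Apply K3 to these four integrands multiplied by $q$, with the indicators of growing balls as densities.
We obtain $\kappa^2\le2\kappa\E\phi$, and so $\Var g\le2\kappa\le4\E\phi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:weights}]
Let $\nu$ be a section of $q_{A,b}$ on a line with unit direction $e$.
Put $a\coloneqq\ang{e,Ae}$ and $\rho_\gamma\propto h_\ell(y)e^{\gamma y-ay^2/2}$.
By Lemmas~\ref{lem:dictionary} and~\ref{lem:line}, every $\rho_\gamma$ has variance at most $\sigma^2\coloneqq c_r'C/a$.
The section is some $\rho_\gamma$ conditioned on an interval $[l_1,l_2]$.
We claim that $\Var_\nu y\le6\sigma^2$.

This is clear if $l_2-l_1\le4\sigma$.
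Otherwise, let $y_0$ be the point of $[l_1+2\sigma,l_2-2\sigma]$ nearest to the mean of $\rho_\gamma$.
Choose $\gamma'$ so that $\rho_{\gamma'}$ has mean $y_0$, which is possible as $h_\ell>0$.
The density of $\nu$ with respect to $\rho_{\gamma'}$ is proportional to $1_{[l_1,l_2]}(y)e^{(\gamma-\gamma')y}$.
Either $\gamma=\gamma'$, or $\gamma<\gamma'$ and $y_0=l_1+2\sigma$, or $\gamma>\gamma'$ and $y_0=l_2-2\sigma$.
In each case, the values of this density outside $J\coloneqq[y_0-2\sigma,y_0+2\sigma]$ are at most its minimum on $J$.
Chebyshev's inequality gives $\rho_{\gamma'}(J)\ge3/4$, so the density is at most $4/3$ outside $J$.
Therefore $\E_\nu(y-y_0)^2\le4\sigma^2+\frac43\sigma^2$, which proves the claim.

For any $v\in\R^p$, it follows that
\[
\Var_\nu\ang{v,x}\le6c_r'C\,\frac{\ang{v,e}^2}{\ang{e,Ae}}\le6c_r'C\ang{v,A^{-1}v}.
\]
Lemma~\ref{lem:loc} gives the covariance bound with $c_r\coloneqq24c_r'$.
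Lemma~\ref{lem:CE} with $\Lambda_t=c_rC/(\alpha+t)$ gives the log-Sobolev bound for all $q_{A+sI,b}$, which is all that the proof of Corollary~\ref{cor:Z} uses.
\end{proof}

The last lemma is a quantitative form of the uncertainty principle for functions that vanish at a point.

\begin{lem}\label{lem:heis}
Let $\rho$ be a continuous density on $\R$ with mean $y_0$ and finite variance $\lambda$.
Suppose that $(\E_\rho g')^2\le(C/\lambda)\E_\rho g^2$ for all $g\in C_c^\infty(\R)$, where $1\le C<9$.
Then $\rho(y_0)\ge(\eta^2/3)\sup\rho$, with $\eta$ as in Theorem~\ref{thm:nine}.
\end{lem}

\begin{proof}
After an affine change of variable, $y_0=0$ and $\lambda=\sqrt C$.
By the Riesz representation theorem, $\rho$ is absolutely continuous with $\int\rho'^2/\rho\le\sqrt C$.
Hence $\sup\rho\le\frac12\int|\rho'|\le\frac12C^{1/4}<\sqrt3/2$, and $\phi\coloneqq\sqrt\rho$ satisfies
\[
Q(\phi)\coloneqq\int(4\phi'^2+y^2\phi^2)\d y\le2\sqrt C.
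\]
The form $Q$ is that of the harmonic oscillator.
Its lowest eigenvalue is $2$, with eigenfunction $\phi_0\coloneqq(2\pi)^{-1/4}e^{-y^2/4}$, and its lowest eigenvalue on odd functions is $6$.
Write $\phi=c\phi_0+g$ with $c\coloneqq\phi(0)/\phi_0(0)$.
Since $g(0)=0$, odd reflection of each half of $g$ gives $Q(g)\ge6\int g^2$.
Therefore
\[
2\sqrt C-2\ge Q(\phi)-2\int\phi^2=Q(g)-2\int g^2\ge4\int g^2.
\]
The triangle inequality in $L^2$ gives $c\ge1-(\int g^2)^{1/2}\ge\eta$.
Thus $\rho(0)\ge\eta^2/\sqrt{2\pi}\ge(\eta^2/3)\sup\rho$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nine}]
For the first part, let $\nu$ be a section of $q_{A,b}$ on a line $\ell$ with unit direction $e$.
Put $a\coloneqq\ang{e,Ae}$ and fix $a'\in(0,a)$.
Define
\[
\kappa(y)\coloneqq h_\ell(y)e^{-a'y^2/2},\qquad\hat\kappa(y)\coloneqq\inf_{\gamma\in\R}\ \sup_{y'\in\R}\ \kappa(y')e^{\gamma(y'-y)}.
\]
The function $\hat\kappa$ is log-concave, and $\hat\kappa\ge\kappa$.
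Let $J$ be the interior of the convex hull of $\{\kappa>0\}$.
Each point of $J$ is the mean of a density proportional to $\kappa(y)e^{\gamma y}$.
Lemmas~\ref{lem:line} and~\ref{lem:heis} thus give $\hat\kappa\le3\eta^{-2}\kappa$ on $J$.

On a subinterval of $J$, the density of $\nu$ is proportional to $\kappa(y)e^{\gamma y-(a-a')y^2/2}$ for some $\gamma$, and it vanishes elsewhere.
Replacing $\kappa$ by $\hat\kappa$ gives a measure with Poincar\'e constant at most $1/(a-a')$, by K1.
Comparing the two measures through $\Var g=\inf_c\E(g-c)^2$, and letting $a'\to0$, we obtain
\[
\Var_\nu g\le\frac{3}{\eta^2\lambda_{\min}(A)}\E_\nu\norm{\nabla g}^2.
\]
Lemma~\ref{lem:loc} gives the claim.

For the second part, an affine change of variable brings $q_{A,b}$ to the form $(x+\mu)^2\varphi(x)/(1+\mu^2)$, where $\varphi$ is the standard normal density.
Efficiency in $\M_1$ is unchanged, and
\[
\AVar=\E\big[((\log q)')^2\big]=\frac{\int(2-x(x+\mu))^2\varphi\d x}{1+\mu^2}=\frac{3+\mu^2}{1+\mu^2},\qquad
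\I\le\E x^2=\frac{3+\mu^2}{1+\mu^2}.
\]
Hence $\AVar\cdot\I\le9$.
Finally, let $g_\eps(x)\coloneqq\tanh((x+\mu)/\eps)$.
Then $\E(g_\eps')^2=O(\eps)$, while $\Var g_\eps$ has a positive limit as $\eps\to0$.
Therefore $\CP(q_{A,b})=\infty$.
\end{proof}

\end{document}
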